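# An Analysis of Interaction Terms in Bid-Price Controls

Claude

*Autonomous unpublished manuscript*

Talluri and van Ryzin (1998) showed that additive bid prices can be suboptimal, and discussed Curry's suggestion that interactions between legs are what such prices miss. We ask how much interaction terms can recover. A control of order $d$ prices every set of at most $d$ legs, and may reset these prices at every time and state. When itineraries use one seat on each of at most $L$ legs, fixed additive prices are known to earn a fraction $1/(L+1)$ of the optimal revenue. We show that for every fixed $d$, the best control of order $d$ can earn as little as a fraction $L^{-1+o(1)}$, on problems where order $d+1$ is nearly optimal. The examples have unit capacities, equal fares and stationary demand. To guarantee any fixed fraction of the optimum on all networks, order $\Theta(L)$ is necessary and sufficient. Any scheme whose functional form is fixed before demand is forecast needs exponentially many parameters in the number of legs. On line networks, by contrast, order two is exactly optimal, while order one can lose a factor of order $\sqrt L$.

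(*Bid Prices*; *Interaction Terms*; *Revenue Management*; *Dynamic Programming*; *Worst-Case Analysis*)

## Introduction and Overview

A bid-price control sells an itinerary when its fare covers the sum of the prices of its legs. Talluri and van Ryzin (1998) proved that such controls are asymptotically optimal when capacities and demand are scaled up on a fixed network. They also gave a two-leg example, with one seat per leg, in which the optimal policy earns 10% more than any bid-price control. In explaining it they point to Curry (1992), who regarded additive prices as the first term of a Taylor expansion and argued that the second-order terms may matter.

This suggests a program for improving bid prices: charge for pairs of legs, then for triples, and stop once the remainder is small. Each step enlarges the class of controls, and the process ends at the optimal policy. One would hope that the first few steps recover most of the loss.

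We show that on general networks they need not. Suppose itineraries use one seat on each of at most $L$ legs. All interaction terms together can improve revenue by a factor of at most $L+1$. Our main result, Theorem 1, says that for any fixed $d$, a factor $L^{1-o(1)}$ can be concentrated in the single step from order $d$ to order $d+1$. It also gives examples in which order $d$ earns only a fraction $(d/L)^{1-o(1)}$ of the optimum as $L/d\to\infty$.

The benchmark throughout is the optimal policy of the dynamic program, and the prices may depend arbitrarily on time, state and the demand distribution. The loss is therefore due entirely to the form of the control. Like the two-leg example, ours have unit capacities, and they do not conflict with asymptotic optimality.

### Related Literature

Adelman (2007) and Topaloglu (2009) compute additive prices that vary with time and capacity. Ata and Akan (2015) give conditions under which adapted bid prices are near optimal. Bertsimas and Popescu (2003) study nonadditive thresholds, and Ma et al. (2020) obtain a $1/(L+1)$ guarantee from a nonseparable approximation. Correa et al. (2022) obtain that guarantee with fixed additive prices. Polynomial prices appear in combinatorial auctions (Abernethy et al. 2016), and our notion of order parallels that of Minsky and Papert (1969) for perceptrons.

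Three kinds of negative result are closest to ours.

First, Feldman et al. (2015) show that *fixed additive* prices can lose a factor of order $L$. Chawla et al. (2019) use bundle prices to overcome this on lines.

Second, *every* online policy can lose a large factor against perfect hindsight. After Kleinberg and Weinberg (2012) and Saxena et al. (2023), Fotakis et al. (2026) showed that this factor is nearly linear in $L$. Tree-shaped constraints are also used for such bounds by Rubinstein and Singla (2026). These results measure the cost of not knowing the future, and do not separate one class of online controls from another.

Third, Nisan and Segal (2006) show that exponentially many prices are needed to certify efficient allocations in a static auction. Theorem 2 is similar in spirit, but it concerns sequential admission with prices reset in every period. We know of no earlier bound of this kind for dynamic prices with interaction terms.

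Our networks use qualitatively independent partitions, studied by Gargano et al. (1993) and Alon and Alweiss (2020). Fotakis et al. (2026) obtained the nearly linear size bound that we need. Lemma 1 is a version of that fact, and we claim no novelty for it. We include a short proof, which combines the first-difference argument of Gargano et al. with the sphere construction of Behrend (1946).

### Organization of the Paper

Section 1 defines controls of order $d$, and §2 records what they always achieve. Section 3 treats line networks. Section 4 proves the main result, §5 extends it to general approximation schemes, and §6 concludes.

## 1. Formulation

We use the model of Talluri and van Ryzin (1998) without group requests. There are $m$ legs and $n$ itineraries. Itinerary $j$ uses one seat on each leg of a nonempty set $S_j$, with incidence vector $A^j$. Its *length* is $|S_j|$, and $L$ denotes an upper bound on the lengths. Logarithms are to base 2.

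There are $k$ independent periods, counted backwards, each with at most one request. The fare offered for itinerary $j$ in period $t$ is $R_t^j\ge0$, where zero means no request. Fares have finite means and may have atoms. Let $J_k(x)$ be the optimal expected revenue from the capacity vector $x$. By the Bellman equation, it is optimal to accept a feasible request for $j$ in period $t$ exactly when its fare is at least

$$J_{t-1}(x)-J_{t-1}(x-A^j). \tag{1}$$

**DEFINITION 1.** *A control has order $d$ if there are real numbers $\mu_t^I(x)$, one for each time $t$, state $x$ and set $I$ of between $1$ and $d$ legs, such that a request for $j$ at fare $r$ is accepted exactly when $A^j\le x$ and*

$$r\ \ge \sum_{I\subseteq S_j,\ 1\le |I|\le d}\mu_t^I(x). \tag{2}$$

Order one is ordinary bid-price control. Let $J_k^{(d)}(x)$ be the supremum of expected revenue over controls of order $d$. We omit $k$ and $x$ when they are the initial values. Our upper bounds on $J^{(d)}$ also hold for randomized and history-dependent prices, provided they are set before the current request is seen.

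## 2. Guarantees for Controls of Order $d$

The first guarantee is due to Correa et al. (2022). We give the argument in the present notation.

**PROPOSITION 1.** *Some fixed vector of additive bid prices earns at least $J/(L+1)$.*

PROOF. Discard the legs with no capacity and the itineraries that use them. For $\mu\ge0$, put $U_j(\mu)=\sum_t E(R_t^j-\mu A^j)^+$. These functions are continuous and bounded, so Brouwer's theorem gives $\mu\ge 0$ with

$$\mu^i x^i=\sum_{j:\,i\in S_j}U_j(\mu)\quad\text{for all } i.$$

Let $U=\sum_jU_j(\mu)$. Splitting each accepted fare into its price and its excess over that price shows that $J\le \mu x+U\le(L+1)U$.

Now use the prices $\mu$, and let $\pi_i$ be the probability that leg $i$ eventually sells out. In each period, $j$ is feasible with probability at least $1-\sum_{i\in S_j}\pi_i$, independently of that period's request. The same splitting shows that the expected revenue is at least

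$$\sum_i\mu^ix^i\pi_i+\sum_jU_j(\mu)\Big(1-\sum_{i\in S_j}\pi_i\Big)=U.\qquad\square$$

The second guarantee follows from standard interpolation arguments.

**PROPOSITION 2.** *$J^{(d)}=J$ in each of the following cases:*

*(i) $d\ge L$;*

*(ii) $d\ge2$, the legs are the edges of a tree, and the itineraries are paths;*

*(iii) $d\ge\lfloor\log(n+1)\rfloor$.*

PROOF. Merge itineraries with the same legs. By (1), it suffices to show that the right side of (2) can take arbitrary values on the itineraries.

In case (i), let $I_j=S_j$. In case (ii), let $I_j$ consist of the first and last legs of $S_j$. In both cases $I_j\subseteq S_l$ if and only if $S_j\subseteq S_l$. When itineraries are ordered by length, the matrix $[\mathbf 1\{I_j\subseteq S_l\}]$ is triangular with unit diagonal, and hence invertible.

For (iii), we show by induction that any function on $N$ points of $\{0,1\}^m$ agrees with a polynomial of degree at most $\lfloor\log N\rfloor$. The case $N=1$ is trivial. Otherwise, split the points by a nonconstant coordinate and interpolate on the larger part. Interpolate the remaining error on the smaller part, which has at most $N/2$ points. Multiply this correction by the linear indicator of the smaller part, and add it to the first polynomial. Now apply the claim to the points $A^j$ together with the origin, assigning value zero to the origin. $\square$

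## 3. A Counter Example on a Line

Hotel stays are paths on a line, so Proposition 2(ii) shows that second-order terms suffice there. These terms can be worth far more than 10%.

Take $L\ge2$ legs in series, each with one seat. Demand is stationary and is given in Table 1. The horizon $k$ is any integer large enough that the probabilities sum to at most one.

**Table 1. Problem Data for the Line Example**

| Itinerary | Fare | Probability per period |
|---|---|---|
| All $L$ legs | $1$ | $1/k$ |
| Leg $i$ alone, for each $i$ | $2/L$ | $1/(k\sqrt L)$ |
| Leg $i$ alone, for each $i$ | $1/L^2$ | $\sqrt L/k$ |

**PROPOSITION 3.** *In this example, $J^{(1)}\le5/\sqrt L$ and $J^{(2)}=J\ge1-1/e$.*

PROOF. Waiting for the through request earns $1-(1-1/k)^k\ge1-1/e$.

Consider additive prices in a period when no seat has been sold, and suppose they admit the through request, so that $\sum_i\mu^i\le1$. If some $\mu^i\le0$, the cheap fare on leg $i$ is admitted. If all prices are positive, at least $L/2$ of them are at most $2/L$. In either case, a local sale is at least $\sqrt L/2$ times as likely as a through sale in this period.

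A through sale must be the first sale, and there is at most one first sale. Summing over periods, the probability of a through sale is at most $2/\sqrt L$. All requests at fare $2/L$ together have expected value $2/\sqrt L$. The cheap fares yield at most $1/L$, since there are only $L$ seats. $\square$

## 4. Nonoptimality at Every Order

**THEOREM 1.** *There is an absolute constant $c$ with the following property. For all integers $1\le d<h\le2d$ and $K\ge2$, there is a problem with unit capacities, unit fares, identically distributed periods, and itineraries of length at most*

$$\frac{d^2}{h-d}\,K\,2^{c\sqrt{\log K}}, \tag{3}$$

*in which*

$$J^{(d)}\le2\qquad\text{and}\qquad K-1\le J^{(h)}\le J\le K.$$

The itineraries will be indexed by the nodes of a rooted tree, and a set of them can be sold together only if they lie on one branch. Demand will make most requested nodes dead ends. A control of order $d$ can admit a few well-chosen nodes, but these rarely arrive. If it admits many nodes, most of them are dead ends.

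### 4.1. The Network

We first encode the tree with short itineraries and few legs. Keeping the legs few matters, because each additional leg gives the control more parameters.

**LEMMA 1.** *Let $p\ge1$ and $\nu\ge2^{p-1}$ be integers, and let $H=\mathbb Z_2^p$. For some $N\le2^{8\lceil\sqrt p\rceil+5}\nu$, there are $N$-element subsets $C(z,a)$ of a set of size $2^pN$, indexed by $z\in\{0,1\}^\nu$ and $a\in H$, such that*

$$C(z,a)\cap C(z',a')=\emptyset\iff z=z'\text{ and }a\ne a'.$$

PROOF. We construct $y:\{0,1\}^\nu\to H^N$ such that, whenever $z\ne z'$, every element of $H$ is a coordinate of $y(z)+y(z')$. The sets $C(z,a)=\{(i,y_i(z)+a):1\le i\le N\}$ then have the stated property.

Put $s=\lceil\sqrt p\rceil$, $w=2^s$, $\delta=s+5$ and $\Omega=\{0,\dots,w-1\}^\delta$. The squared norm takes at most $\delta w^2$ values on $\Omega$. Since

$$w^{\delta-2}/\delta=2^{s^2+3s}/(s+5)\ge2^p,$$

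there are distinct points $v_a\in\Omega$, $a\in H$, all of the same norm.

First consider strings of $w^\delta$ bits. Regard such a string as a function $z:\Omega\to\{0,1\}$, extended by zero to $\mathbb Z^\delta$. For $i\in\Omega-\Omega$, define

$$y_i(z)=\sum_{a\in H}z(i+v_a)\,a.$$

Let $z\neq z'$ and $a\in H$. Among the points at which $z$ and $z'$ differ, choose $\omega$ to minimize $\omega\cdot v_a$, and put $i=\omega-v_a$. For $a'\ne a$, equality of norms gives $v_{a'}\cdot v_a<v_a\cdot v_a$. Hence $(i+v_{a'})\cdot v_a<\omega\cdot v_a$, so $z$ and $z'$ agree at $i+v_{a'}$. It follows that $y_i(z)+y_i(z')=a$.

For strings of $\nu$ bits, pad with zeros, cut into pieces of $w^\delta$ bits, and concatenate the encodings. This gives

$$N\le\lceil\nu/w^\delta\rceil(2w)^\delta\le2^\delta(\nu+w^\delta).$$

Since $(s-1)^2\le p-1$, we have $w^\delta=2^{s^2+5s}\le2^{p+7s-2}\le2^{7s-1}\nu$. Thus $N\le2^{8s+5}\nu$. $\square$

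For $K\ge2$, define

$$\kappa=\lceil\log(K+1)\rceil,\qquad \gamma=2^{8\lceil\sqrt\kappa\rceil+5},\qquad \Gamma=\kappa2^\kappa\gamma.$$

Then $K<2^\kappa\le2K$ and $\Gamma=K2^{O(\sqrt{\log K})}$.

A *label* is a string of $b\ge1$ bits. A *node* $u$ is a sequence of between $1$ and $K$ labels, and its *depth* $|u|$ is the number of labels. The *root* is the empty sequence and is not counted as a node. The *children* of a sequence are its extensions by one label.

**LEMMA 2.** *There is a network with one itinerary for each node, lengths at most $\Gamma b$, and at most $4K\Gamma b$ legs, in which two distinct itineraries are disjoint if and only if one node is a prefix of the other.*

PROOF. For each $\ell\in\{1,2,4,\dots,2^{\kappa-1}\}$ and each pair of integers $1\le\alpha\le\beta<2^\kappa/\ell$, create a separate block of legs from Lemma 1, with $2^p=2\ell$ and $\nu=\ell b$. In this block, $N\le\gamma\ell b$.

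At most $2\ell$ depths $\sigma$ satisfy $\lfloor\sigma/\ell\rfloor\in\{\alpha,\beta\}$. Assign them distinct elements $a_\sigma\in H$. A node of such a depth $\sigma$ has at least $\alpha\ell$ labels. It uses the legs $C(z,a_\sigma)$ of the block, where $z$ consists of its labels in positions $(\alpha-1)\ell+1,\dots,\alpha\ell$. Nodes of other depths do not use the block.

Every node uses some block with $\ell=1$. For each $\ell$, it uses at most $2^\kappa/\ell$ blocks, so its length is at most $\kappa2^\kappa\gamma b=\Gamma b$. For each $\ell$ there are at most $(2^\kappa/\ell)^2$ blocks, each with at most $2\gamma\ell^2b$ legs. The total number of legs is therefore at most $2^{\kappa+1}\Gamma b\le4K\Gamma b$.

Suppose $u$ is a proper prefix of $v$. In any block that both use, they have the same $z$ and different $a_\sigma$. They are therefore disjoint.

Suppose instead that $|u|\le|v|$ and that their labels differ in some position $i\le|u|$. Let $\ell$ be the largest power of two with $\ell\lfloor|u|/\ell\rfloor\ge i$. Put $\alpha=\lfloor|u|/\ell\rfloor$ and $\beta=\lfloor|v|/\ell\rfloor$. Maximality of $\ell$ gives

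$$(\alpha-1)\ell\le2\ell\lfloor|u|/(2\ell)\rfloor<i\le\alpha\ell.$$

Both nodes use the block $(\ell,\alpha,\beta)$, with different strings $z$, so they share a leg. $\square$

Give every leg one seat. A set of itineraries can then be sold together exactly when it is a chain under the prefix order. In particular, no policy makes more than $K$ sales.

### 4.2. The Demand Process

Let $D=2^b$ be the number of labels. Then $n=D+\dots+D^K$ and

$$2^K\le n+1\le2^{2Kb}.$$

Set $\tau=\lceil16Kn/D\rceil$ and take the horizon to be

$$k=K\tau\le17K^2n/D. \tag{4}$$

Demand is specified by coloring each node green or red. Call a node *offered* if all of its nonempty proper prefixes are green. In each period, one of the $n$ nodes is drawn uniformly. If it is offered, it is requested at fare 1. Otherwise there is no request.

The *descent policy* starts at the root. It accepts exactly the green children of its current position, and moves to each node that it sells. These children are always offered and feasible.

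A family of sets has *VC dimension* at most $V$ if there is no $(V+1)$-element set on which it induces every subset. We use two classical facts:

- Such a family on $n$ points has at most $(n+1)^V$ members (Sauer 1972).
- Sets of the form $\{j:\mu\cdot\phi(j)\le r\}$, for a fixed map $\phi$ into $\mathbb R^{V-1}$, form a family of VC dimension at most $V$. This follows from Radon's theorem.

**DEFINITION 2.** *A scheme of dimension $V$ specifies, for each time $t$ and state $x$, a family $\mathcal Q_{t,x}$ of sets of itineraries with VC dimension at most $V$. A control in the scheme chooses $Q\in\mathcal Q_{t,x}$ before the request is seen, and accepts exactly the feasible requests in $Q$. Its choice may depend on the history and the demand distribution, and may be randomized.*

**LEMMA 3.** *Consider a network with unit capacities whose itineraries are the nodes, with distinct itineraries disjoint exactly when one is a prefix of the other. Fix a scheme of dimension $V\ge1$, and suppose that*

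$$D\ge272\,K^3bV. \tag{5}$$

*Then there is a coloring under which the descent policy makes at least $K-1$ expected sales, while every control in the scheme makes at most $2$.*

PROOF. We first count the possible acceptance sets. Any state that can occur, under any coloring, results from selling a chain. A nonempty chain is determined by its deepest node and its set of depths. There are thus at most $(n+1)2^K\le(n+1)^2$ such states. By (4) and (5), $k\le n$.

Let $\mathcal A$ consist of all sets $Q\cap\{j:A^j\le x\}$, where $t\le k$, $x$ is one of these states, and $Q\in\mathcal Q_{t,x}$. This collection does not depend on the coloring, and

$$|\mathcal A|\le(n+1)^{V+3}\le2^M,\qquad\text{where } M=8KbV.$$

Color the nodes independently, each green with probability $1/8$. For a set $P$ of nodes, let $f(P)$ count its offered nodes and let $g(P)$ count its offered green nodes.

Reveal the colors in order of depth. Whether a node is offered is known before its own color is revealed. Each offered node of $P$ therefore contributes to $\exp(g(P)-f(P)/4)$ a factor with conditional mean

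$$e^{-1/4}\big(1+(e-1)/8\big)\le1.$$

Hence $E\exp(g(P)-f(P)/4)\le1$. By Markov's inequality and a union bound,

$$g(P)\le f(P)/4+M\quad\text{for all }P\in\mathcal A, \tag{6}$$

except with probability at most $(2/e)^M<1/2$.

By the Chernoff bound, the root and all nodes of depth less than $K$ each have at least $D/16$ green children, except with probability at most

$$(n+1)e^{-D/64}\le2^{2Kb}e^{-16Kb}<1/2.$$

Fix a coloring that has this property and satisfies (6).

Until it has made $K$ sales, the descent policy sells with probability at least $D/(16n)$ in each period. Its probability of going a given $\tau$ periods without a sale is thus at most $e^{-K}$. Dividing the horizon into $K$ such intervals shows that its expected sales are at least $K(1-Ke^{-K})\ge K-1$.

Now take any control in the scheme, and let $P_t\in\mathcal A$ be its acceptance set in period $t$. Given the past and $P_t$, it makes a sale with probability $f(P_t)/n$ and a green sale with probability $g(P_t)/n$. Let $Z$ be its expected number of sales. By (6), (4) and (5), its expected number of green sales is at most

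$$\frac Z4+\frac{kM}{n}\le\frac Z4+\frac{136K^3bV}{D}\le\frac Z4+\frac12.$$

A red node is never a proper prefix of an offered node. Any two offered red nodes therefore share a leg, and at most one red sale occurs. Thus $Z\le Z/4+3/2$, which gives $Z\le2$. $\square$

### 4.3. Separating Two Orders

It remains to add legs that let a control of order $h$ recognize every label, while keeping the dimension of order $d$ small enough for (5).

PROOF OF THEOREM 1. Let $q$ be the power of two given by

$$\log q=\Big\lceil\frac{2d}{h-d}\log\big(2^{15}K^4\Gamma\big)\Big\rceil. \tag{7}$$

Put $b=h\log q$. Identify the $D=q^h$ labels with the vectors $z\in\{1,\dots,q\}^h$.

To the network of Lemma 2, add a leg $(\sigma,i,a)$ of capacity one for each $1\le\sigma\le K$, $1\le i\le h$ and $1\le a\le q$. A node of depth $\sigma$ whose last label is $z$ uses the $h$ additional legs

$$I(\sigma,z)=\{(\sigma,i,z_i):1\le i\le h\},$$

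which we call its *tag*. Only nodes of equal depth share the new legs, and these nodes already conflict. The disjointness property of Lemma 2 is therefore preserved, and $J\le K$.

The lengths are at most $\Gamma b+h\le4d\,\Gamma\log q$. By (7), this is bounded by (3) for a suitable absolute constant $c$. The number of legs satisfies

$$d\le m\le4K\Gamma b+Khq\le10K\Gamma dq.$$

The acceptance sets (2) of order $d$ are half-spaces in the features $\mathbf 1\{I\subseteq S_j\}$. They form a scheme of dimension

$$V=\sum_{i=0}^d\binom mi\le(3m/d)^d\le(30K\Gamma q)^d.$$

Since $h\le2d\le2^d$ and $\log q\le2\sqrt q$, we have $b\le2^{d+1}\sqrt q$. Using (7) and $h-d\ge1$,

$$272K^3bV\le544K^3(60K\Gamma)^dq^{d+1/2}\le(2^{15}K^4\Gamma)^dq^{d+1/2}\le q^{(h-d)/2+d+1/2}\le q^h.$$

So (5) holds, and Lemma 3 supplies a coloring with $J^{(d)}\le2$.

Finally, we implement the descent policy with order $h$. Under that policy the occupied tag legs spell out the current position $u$, so $u$ is a function of the state. Put price zero on each tag $I(|u|+1,z)$ for which the child of $u$ with label $z$ is green. Put price 2 on all other tags, and price zero on every set that is not a tag. Each itinerary contains exactly one tag. Among nodes of depth $|u|+1$, only the children of $u$ are feasible. The control therefore accepts exactly the green children of $u$, and $J^{(h)}\ge K-1$. $\square$

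Equal fares are not essential. To meet the continuity assumption of Talluri and van Ryzin, draw each fare independently and uniformly from $[1,1+\eta]$, where $0<\eta<1$. Conditional on the fare, the acceptance set of an order-$d$ control still lies in $\mathcal A$. The same proof gives $J^{(d)}\le2(1+\eta)$ and $J^{(h)}\ge K-1$.

### 4.4. The Worst-Case Ratios

For $\lambda\ge1$, let

$$\psi(\lambda)=\frac6\lambda\,2^{c\sqrt{\log\lambda}},$$

so that $\psi(\lambda)=\lambda^{-1+o(1)}$ as $\lambda\to\infty$.

**COROLLARY 1.** *With infima taken over problems with $J>0$ and lengths at most $L$,*

$$\frac1{L+1}\le\inf\frac{J^{(d)}}{J}\le\psi(L/d)\quad\text{for } L\ge d,$$

$$\frac1{L+1}\le\inf\frac{J^{(d)}}{J^{(d+1)}}\le\psi(L/d^2)\quad\text{for } L\ge d^2.$$

*In particular, both infima are $L^{-1+o(1)}$ whenever $d=L^{o(1)}$.*

PROOF. The lower bounds follow from Proposition 1. For the upper bounds, take $h=2d$ and $h=d+1$ respectively. Put $\lambda=L(h-d)/d^2$ and $K=\lfloor\lambda2^{-c\sqrt{\log\lambda}}\rfloor$. If $K<2$, then $\psi(\lambda)>1$ and there is nothing to prove. Otherwise (3) is at most $L$, and Theorem 1 gives a ratio of at most $2/(K-1)\le6/(K+1)\le\psi(\lambda)$. $\square$

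Guaranteeing any fixed positive fraction of $J$ thus requires $d=\Omega(L)$. For fixed $K$ and $h=2d$, the examples have $\log n\le2Kb=O(d)$, so it also requires $d=\Omega(\log n)$. By Proposition 2, both requirements are tight up to constant factors.

## 5. General Approximation Schemes

Talluri and van Ryzin propose viewing bid-price methods as approximations of the value function. One might therefore blame the failure above on polynomials and look for better basis functions.

Consider any approximation $\sum_{l=1}^{V-1}w_l\phi_l(x)$, with thresholds obtained from its differences or its gradients. At each state these thresholds are linear in the weights, so they define a scheme of dimension $V$. Definition 2 also covers nonlinear rules of bounded VC dimension.

**THEOREM 2.** *There is an absolute constant $c'$ with the following property. For all integers $K,V\ge2$, there are a horizon and a network with unit capacities, lengths at most $K2^{c'\sqrt{\log K}}\log V$, and at most $K^22^{c'\sqrt{\log K}}\log V$ legs, on which every scheme of dimension $V$ fails as follows. For some stationary demand with unit fares, $J\ge K-1$, while every control in the scheme has expected revenue at most $2$.*

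PROOF. Take the network of Lemma 2 with $b=\lceil2\log(544K^3V)\rceil$, and the horizon (4). Since $2^{b/2}\ge b/2$,

$$D=2^{b/2}\cdot2^{b/2}\ge544K^3V\cdot b/2.$$

This is (5), so Lemma 3 applies. The size bounds follow from Lemma 2. $\square$

Holding $K$ fixed shows that a scheme guaranteeing a fixed fraction of the optimum on every network with $m$ legs must have dimension $2^{\Omega(m)}$. One threshold per distinct itinerary uses fewer than $2^m$ parameters and is optimal. The bound is therefore tight up to the constant in the exponent.

The order of quantifiers matters here. The basis functions may depend on the network, the fares, the time and the state. Only their weights may depend on the arrival probabilities. Some such restriction is unavoidable, since otherwise the value function itself could serve as a single basis function.

## 6. Conclusions

The value of interaction terms depends sharply on the network. On lines and trees, second-order terms give an optimal control, and they can multiply revenue by a factor of order $\sqrt L$. On general networks, no fixed order improves the worst-case exponent of fixed additive prices. Yet any one order can account for nearly the whole possible improvement.

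Two questions remain open. For $d=L^a$ with $0<a<1$, we know only that the worst-case ratio lies between $1/(L+1)$ and $L^{a-1+o(1)}$. In addition, the networks of §4 are large combinatorial constructions with one seat per leg. It would be useful to know how the required order falls as capacities grow.

## References

Abernethy, J., S. Lahaie, M. Telgarsky 2016. Rate of price discovery in iterative combinatorial auctions. *Proc. ACM EC*. arXiv:1511.06017.

Adelman, D. 2007. Dynamic bid prices in revenue management. *Oper. Res.* **55** 647–661.

Alon, N., R. Alweiss 2020. On the product dimension of clique factors. *European J. Combin.* **86**. arXiv:1905.10483.

Ata, B., M. Akan 2015. On bid-price controls for network revenue management. *Stochastic Systems* **5** 268–323.

Behrend, F. A. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci.* **32** 331–332.

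Bertsimas, D., I. Popescu 2003. Revenue management in a dynamic network environment. *Transportation Sci.* **37** 257–277.

Chawla, S., J. B. Miller, Y. Teng 2019. Pricing for online resource allocation: Intervals and paths. *Proc. SODA*. arXiv:1708.00043.

Correa, J., A. Cristi, A. Fielbaum, T. Pollner, S. M. Weinberg 2022. Optimal item pricing in online combinatorial auctions. *Proc. IPCO*.

Curry, R. E. 1992. Real-time revenue management: Bid price strategies for origins/destinations and legs. *Scorecard*, Aeronomics Inc. Cited as described by Talluri and van Ryzin (1998).

Feldman, M., N. Gravin, B. Lucier 2015. Combinatorial auctions via posted prices. *Proc. SODA*.

Fotakis, D., C. Platanos, T. Tolias 2026. A nearly tight lower bound for matroid intersection prophet inequalities. arXiv:2609.20696.

Gargano, L., J. Körner, U. Vaccaro 1993. Sperner capacities. *Graphs and Combinatorics* **9** 31–46.

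Kleinberg, R., S. M. Weinberg 2012. Matroid prophet inequalities. *Proc. STOC*.

Ma, Y., P. Rusmevichientong, M. Sumida, H. Topaloglu 2020. An approximation algorithm for network revenue management under nonstationary arrivals. *Oper. Res.* **68** 834–855.

Minsky, M., S. Papert 1969. *Perceptrons*. MIT Press, Cambridge, MA.

Nisan, N., I. Segal 2006. The communication requirements of efficient allocations and supporting prices. *J. Econom. Theory* **129** 192–224.

Rubinstein, A., S. Singla 2026. Secretary, prophet, and stochastic probing via big-decisions-first. *Proc. STOC*.

Sauer, N. 1972. On the density of families of sets. *J. Combin. Theory A* **13** 145–147.

Saxena, R. R., S. Velusamy, S. M. Weinberg 2023. An improved lower bound for matroid intersection prophet inequalities. *Proc. ITCS*. arXiv:2209.05614.

Talluri, K., G. van Ryzin 1998. An analysis of bid-price controls for network revenue management. *Management Sci.* **44** 1577–1593.

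Topaloglu, H. 2009. Using Lagrangian relaxation to compute capacity-dependent bid prices in network revenue management. *Oper. Res.* **57** 637–649.
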